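# How Much Can Stochastic Gauss–Newton Excite Itself? A Sharp Square-Root Limit in Overparameterized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic Gauss–Newton (SGN) method preconditions with the running sum of its own Gauss–Newton matrices. With more parameters than samples, the full Jacobian has a kernel at every point, so the smallest eigenvalue of this sum can grow only through the motion of the iterates. We determine the largest exponent $q$ for which this eigenvalue can stay above a multiple of $k^q$ at all late iterations $k$, for smooth models in the near-initialization regime. With fixed labels, no positive exponent is possible: the eigenvalue stays bounded under interior interpolation, and its mean grows at most logarithmically when a ball constraint prevents interpolation. With label noise, no exponent above $1/2$ is possible, and $1/2$ is attained. The last result also gives the rate at which an extended Kalman filter can become confident about parameters that its data do not identify.

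## 1 Introduction

Persistence of excitation, meaning polynomial growth of the smallest eigenvalue of an information matrix, is a standard hypothesis in recursive estimation. Cayci (2025) brought it to deep learning. His stability bounds for SGN improve when the smallest eigenvalue of the cumulative Gauss–Newton matrix grows like $k^q$, with $q=1$ as the featured case. This growth is assumed in that work and not derived.

In classical regression, excitation comes from the data. With $p$ parameters and $n<p$ samples it cannot, because the Jacobian at any fixed parameter has rank at most $n$. The other $p-n$ directions are excited only if the iterates keep moving and the Jacobian keeps turning. However, excitation enlarges the preconditioner, which slows the iterates down. We ask two questions about this feedback loop:

- **Existence:** *Can SGN generate its own persistent excitation in an overparameterized model?*
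- **Rate:** *What is the largest exponent it can sustain?*

### 1.1 Main Contributions

We work with the square loss. Our upper bounds allow mini-batches and metric projection, and they apply to smooth networks of any depth that are sufficiently wide.

**• No persistent excitation with fixed labels.** Under interior interpolation, the smallest eigenvalue is almost surely bounded. With high probability, the $p-n$ smallest eigenvalues sum to $\widetilde O(1/m)$ at all times, where $m$ is the width (Theorem 1). On a ball that contains no interpolant, the growth is at most logarithmic in expectation (Theorem 2). In both regimes, the excitation condition of Cayci (2025) has probability zero for every $q>0$.

**• A square-root ceiling.** One may try to restore excitation by perturbing the labels. No bounded, conditionally centered perturbation sustains an exponent $q>1/2$, even if it is chosen adaptively (Theorem 3).

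**• The ceiling is attained.** For an open class of quadratic models with independent label noise, all $p-n$ small eigenvalues grow like $\sqrt k$, up to one logarithmic factor (Theorem 4). Some of these models are two-layer networks with fixed output weights.

### 1.2 Related Works

**Excitation in stochastic Gauss–Newton.** Eigenvalue growth conditions for least squares are classical (Lai and Wei, 1982). The closest work is Cayci (2025), whose algorithm and excitation condition we study. Cénac et al. (2020) analyze SGN when the limiting Gauss–Newton matrix is positive definite. They add artificial rank-one terms to the preconditioner to force an exponent above $1/2$. Theorem 3 shows that, in our setting, the algorithm never reaches this range unaided.

**Spurious information in Kalman filtering.** SGN contains the extended Kalman filter for a constant parameter as a special case (Bertsekas, 1996). It is well known that relinearization lets this filter gain information along unobservable directions (Julier and Uhlmann, 2001; Huang and Roumeliotis, 2013). Those works establish the effect through counterexamples and observability ranks. We are not aware of an earlier determination of its growth exponent.

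**Curvature and exploration.** Banerjee et al. (2023) show that low-regret linear bandit algorithms on curved action sets have an expected design matrix with smallest eigenvalue $\Omega(\sqrt k)$. Their argument is information-theoretic, and the information gained is real. Here the Fisher information has rank $n$ throughout, and the growth comes from an instability of the algorithm.

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\langle v,v'\rangle_H=v^\top Hv'$ and $\|v\|_H^2=\langle v,v\rangle_H$. The closed ball is $\mathcal B(w,R)$. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are in decreasing order.

## 2 Problem Setup

### 2.1 Regression Problem

Fix data $(\boldsymbol x_i,y_i)_{i\le n}$ and a model $\varphi(\boldsymbol x;w)$ with $w\in\mathbb R^p$ and $p>n$. Let $r(w)=[\varphi(\boldsymbol x_i;w)-y_i]_{i\le n}$ be the residual and $J(w)\in\mathbb R^{n\times p}$ its Jacobian. We minimize $|r(w)|^2$ over a compact convex set $\mathcal C$ of diameter $D$. A point with $r(w)=0$ is an *interpolant*.

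### 2.2 Wide Smooth Models

On $\mathcal C$, each gradient $\nabla\varphi(\boldsymbol x_i;\cdot)$ is assumed to have norm at most $L$ and to be $\beta$-Lipschitz, with $\beta>0$. Setting $\bar\beta=\sqrt n\,\beta$, we have for $w,z\in\mathcal C$
$$\|J(w)-J(z)\|\le\bar\beta|w-z|,\qquad |r(z)-r(w)-J(w)(z-w)|\le\tfrac{\bar\beta}2|z-w|^2. \tag{1}$$

**Assumption 1.** There is $\mu>0$ with $J(w)J(w)^\top\succeq\mu^2I$ on $\mathcal C$.

**Assumption 2.** There are an interpolant $w^\circ$ and $\rho>0$ with $\mathcal B(w^\circ,\rho)\subset\mathcal C$ and $40\bar\beta D^2\le\mu\rho$.

Assumption 1 is the kernel condition used for the stability bounds of Cayci (2025). The inequality in Assumption 2 is a width requirement, since smooth networks of width $m$ have $\beta=\widetilde O(m^{-1/2})$ on fixed-radius balls around a Gaussian initialization (Liu et al., 2020).

## 3 Stochastic Gauss–Newton and Persistence of Excitation

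Let $\mathscr F_k$ be the history before step $k$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathscr F_k]$. The batch $I_k$ is a uniform $B$-element subset of $\{1,\dots,n\}$, independent of $\mathscr F_k$. Put $b=B/n$. Let $J_k$ and $r_{I_k}$ consist of the rows of $J(w_k)$ and $r$ indexed by $I_k$. Starting from $w_0\in\mathcal C$, SGN iterates
$$\Gamma_k=\sum_{t=0}^kJ_t^\top J_t,\qquad H_k=\lambda I+\Gamma_k,\qquad w_{k+1}=\pi_{\mathcal C}^{H_k}\Big(w_k-\xi H_k^{-1}J_k^\top\big(r_{I_k}(w_k)-\zeta_k\big)\Big). \tag{2}$$
Here $\lambda,\xi>0$, $H_{-1}=\lambda I$, and $\pi^H_{\mathcal C}$ is the projection in $\|\cdot\|_H$.

The label noise $\zeta_k\in\mathbb R^B$ is uniformly bounded and satisfies $\mathbb E[\zeta_k\mid\mathscr F_k,I_k]=0$. Let $G$ be a deterministic bound on $|r_{I_k}(w_k)-\zeta_k|$. For $\zeta_k\equiv0$, (2) is the algorithm of Cayci (2025) with the preconditioner divided by his weight $\alpha$. Thus our $(\xi,\lambda)$ are his $(\eta/\alpha,\lambda/\alpha)$.

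**Condition 1 (Persistence of excitation).** For $q>0$, $\mathrm{PE}(q)$ is the event
$$\liminf_{k\to\infty}k^{-q}\lambda_{\min}(\Gamma_k)>0.$$

Any event on which Condition 1 of Cayci (2025) holds with exponent $q$ is contained in $\mathrm{PE}(q)$. We also use the *surplus excitation*
$$\mathcal X_k:=\sum_{j>n}\lambda_j(\Gamma_k)\ \ge\ (p-n)\,\lambda_{\min}(\Gamma_k).$$

**Lemma 1 (Excitation requires motion).** On every path and for every $z\in\mathcal C$,
$$\mathcal X_k\le B\beta^2\sum_{t\le k}|w_t-z|^2.$$

## 4 Excitation Bounds for SGN with Fixed Labels

### 4.1 The Interpolating Regime

**Theorem 1 (Bounded excitation).** Let Assumptions 1 and 2 hold, and let $\zeta_k\equiv0$.

(i) If $\xi\ge2$, then $\sup_k\lambda_{\min}(\Gamma_k)<\infty$ almost surely.

(ii) Let $\xi\ge4$, $\lambda\ge\xi BL^2$ and $\delta\in(0,1)$. Put
$$T_0=\frac{4\lambda D^2}{\mu^2\rho^2}+\frac{25}4\log\frac{2n}\delta,$$
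and suppose $2\cdot10^4\,\bar\beta^2D^2T_0<\delta\lambda$. Then, with probability at least $1-\delta$,
$$\sup_k\mathcal X_k\le\frac{26\,\xi B D^2T_0^2}{b^3\delta}\,\beta^2,\qquad \sum_{k\ge0}(k+1)^2|r(w_k)|^2\le\frac{7\lambda D^2T_0^2}{b^3\delta}.$$

**Remark 1.** The hyperparameters in the stability theorem of Cayci (2025) satisfy $\xi\ge8$ and $\lambda\ge\xi BL^2$, as part (ii) requires. With the other constants fixed, part (ii) gives $\lambda_{\min}(H_k)\le\lambda+O(\beta^2/(p-n))$ for all $k$. Useful excitation is therefore absent on finite time windows as well.

### 4.2 The Non-Interpolating Regime

When $\mathcal C$ contains no interpolant, mini-batch noise need not vanish. It still produces little excitation.

**Theorem 2 (Logarithmic excitation).** Let $\mathcal C$ be a ball of radius $R$, let Assumption 1 hold with $4\bar\beta R\le\mu$, and suppose $a_*:=\min_{\mathcal C}|r|>0$. If $\xi\ge1$, then, with or without label noise,
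$$\mathbb E\,\mathcal X_k\le\frac{2\bar\beta^2R}{\xi\mu a_*}\left[4\lambda R^2+\xi^2G^2p\log\Big(1+\frac{(k+1)BL^2}{p\lambda}\Big)\right].$$
In particular, $\mathbb P(\mathrm{PE}(q))=0$ for every $q>0$.

**Remark 2 (Scope).** Let $R_*$ be the distance from the center of the ball to the nearest interpolant. For wide models, Theorem 2 covers $R<R_*$ and Theorem 1 covers $R\ge R_*+160\bar\beta R^2/\mu$. We do not treat the narrow range in between. The theorems show that stability of SGN in these regimes cannot be explained by persistent excitation. They do not assert that SGN is unstable.

## 5 The Square-Root Law under Label Noise

### 5.1 An Upper Bound for All Noise Processes

**Theorem 3 (Square-root ceiling).** Let Assumptions 1 and 2 hold, and let $\xi\ge1$. For every $\lambda$, every $B$ and every noise process as in Section 3,
$$\liminf_{k\to\infty}\frac{\lambda_{\min}(\Gamma_k)}{\sqrt k\,\log^2k}=0\qquad\text{almost surely.}$$
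In particular, $\mathbb P(\mathrm{PE}(q))=0$ for every $q>1/2$.

The theorem bounds the lower limit, which is the quantity in Condition 1. It does not exclude occasional larger values.

### 5.2 Models That Attain the Bound

Let $w=(u,v)\in\mathbb R^n\times\mathbb R^N$, so that $N=p-n$. For symmetric matrices $A_i$ and $\varepsilon>0$, consider
$$r_i(u,v)=u_i+\tfrac\varepsilon2\,v^\top A_iv,\qquad \mathcal C=\mathcal B(0,\varepsilon^{-1/4}). \tag{3}$$
For small $\varepsilon$, Assumptions 1 and 2 hold with $\mu=1$, $w^\circ=0$ and $\rho=\varepsilon^{-1/4}$.

**Condition 2 (Well-spread curvature).** For some $\kappa\ge1$ with $N>1+\kappa^3$,
$$|v|^2I\preceq\sum_{i=1}^nA_ivv^\top A_i\preceq\kappa|v|^2I\qquad\text{for all }v\in\mathbb R^N.$$

Up to rescaling $\varepsilon$, this condition survives small perturbations of the $A_i$. It holds with $\kappa=2$ when $N\ge10$ and the $A_i/\sqrt2$ form an orthonormal basis of the symmetric matrices, since the sum is then $|v|^2I+vv^\top$.

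**Theorem 4 (Self-excitation at rate $\sqrt k$).** Consider (3) under Condition 2. Let $B=n$, let the $\zeta_k$ be independent and uniform on $\{-1,1\}^n$, and fix $\lambda\ge\xi\ge1$, $\delta\in(0,1)$ and $w_0=(u_0,v_0)$ with $v_0\ne0$. There are constants $c,C,\varepsilon_0>0$ such that for each $\varepsilon\le\varepsilon_0$, with probability at least $1-\delta$, the projection is never active and
$$\frac{c\,\varepsilon\sqrt k}{\log(k+2)}\ \le\ \lambda_{\min}(H_k)\ \le\ \lambda_{n+1}(H_k)\ \le\ \kappa\lambda+C\varepsilon\sqrt k\,\log(k+2)\qquad\text{for all }k\ge1.$$

On this event $\mathrm{PE}(q)$ holds for every $q<1/2$. Hence the exponent in Theorem 3 is sharp for each $\xi\ge1$.

**Proposition 1 (Network realization).** For every $N\ge29$ there are matrices $A_i$ satisfying Condition 2 with the following property. For each $\varepsilon$, model (3) agrees on $\mathcal C$, up to an isometry of parameters, with a network $m^{-1/2}\sum_{j\le m}\sigma(\langle W_j,\boldsymbol x\rangle)$ on distinct unit inputs with zero labels. The activation $\sigma$ is smooth and compactly supported, and is constructed for the given $\varepsilon$.

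**Remark 3 (Overconfidence of the Kalman filter).** For $\xi=1$ and inactive projection, (2) is the extended Kalman filter with covariance $H_k^{-1}$. In Theorem 4, the observations have the same law at all points of the $N$-dimensional manifold of interpolants. Nevertheless, the reported covariance has norm $k^{-1/2+o(1)}$.

### 5.3 Excitation Analysis of SGN

We outline the arguments here. Complete proofs are in the appendices.

**The ceiling.** Suppose $\lambda_{\min}(H_t)\approx t^q$. If $\|w_t-z\|_{H_{t-1}}$ stays polylogarithmic for one interpolant $z$, then $|w_t-z|^2\lesssim t^{-q}$ up to logarithms. Lemma 1 then gives $k^q\lesssim k^{1-q}$.

The difficulty is finding $z$, because a comparator fixed in advance incurs a linearization error at every step. We select it through the envelope
$$\min_{z\in\mathcal C}\big\{\|w_k-z\|^2_{H_{k-1}}+2\theta|r(z)|\big\}.$$
This adapts the Moreau-envelope method of Davis and Drusvyatskiy (2019). The penalty is unsquared, so the minimizer is an exact interpolant once the envelope is small.

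**The lower bound.** The deviation of $v_k$ from its running mean is driven by multiplicative noise of size $\varepsilon/\lambda_{\min}(H_k)$. Under Condition 2 this noise is destabilizing: the logarithm of the deviation has positive drift, in the manner of Khasminskii (1967). An energy estimate shows that the deviation nevertheless stays small. The two facts are compatible only if $\sum_{t\le k}\varepsilon^2\lambda_{\min}(H_t)^{-2}$ is polylogarithmic, and this forces square-root growth.

## 6 Conclusions

In the regimes studied here, overparameterized SGN has no persistent excitation with fixed labels, and its largest excitation exponent under label noise is exactly $1/2$. Linear growth therefore has to be inserted into the preconditioner by design.

Our lower bound uses full batches, and Condition 2 implies $p\le2n$. Whether square-root growth occurs for $p\gg n$, or for fully trained networks with standard activations, remains open.

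## References

- D. Banerjee, A. Ghosh, S. Ray Chowdhury and A. Gopalan (2023). Exploration in linear bandits with rich action sets and its implications for inference. *AISTATS*. arXiv:2207.11597.
- D. P. Bertsekas (1996). Incremental least squares methods and the extended Kalman filter. *SIAM J. Optim.* 6.
- S. Cayci (2025). Non-asymptotic optimization and generalization bounds for stochastic Gauss–Newton in overparameterized models. arXiv:2511.03972.
- P. Cénac, A. Godichon-Baggioni and B. Portier (2020). An efficient averaged stochastic Gauss–Newton algorithm for estimating parameters of non linear regressions models. arXiv:2006.12920.
- D. Davis and D. Drusvyatskiy (2019). Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29.
- G. H. Hardy, J. E. Littlewood and G. Pólya (1952). *Inequalities*, 2nd ed. Cambridge University Press.
- E. Hazan, A. Agarwal and S. Kale (2007). Logarithmic regret algorithms for online convex optimization. *Mach. Learn.* 69.
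- G. P. Huang and S. I. Roumeliotis (2013). On filter consistency of discrete-time nonlinear systems with partial-state measurements. *American Control Conference*.
- S. J. Julier and J. K. Uhlmann (2001). A counter example to the theory of simultaneous localization and map building. *ICRA*.
- R. Z. Khasminskii (1967). Necessary and sufficient conditions for the asymptotic stability of linear stochastic systems. *Theory Probab. Appl.* 12.
- T. L. Lai and C. Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10.
- C. Liu, L. Zhu and M. Belkin (2020). On the linearity of large non-linear models: when and why the tangent kernel is constant. *NeurIPS*.
- B. T. Polyak (2001). Convexity of nonlinear image of a small ball with applications to optimization. *Set-Valued Anal.* 9.
- S. M. Robinson (1976). Stability theory for systems of inequalities, Part II. *SIAM J. Numer. Anal.* 13.

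## Appendix A. Auxiliary Results

Throughout, $h_k=\log^2(k+2)$ and $\psi_k=\|J_kH_k^{-1}J_k^\top\|$. Concavity of $\log\det$ gives
$$\psi_k\le\operatorname{tr}\big(H_k^{-1}(H_k-H_{k-1})\big)\le\log\det H_k-\log\det H_{k-1},$$
as in Hazan et al. (2007). Hence
$$\psi_k\le\min\Big\{1,\frac{BL^2}{\lambda_{\min}(H_{k-1})}\Big\},\qquad\sum_{t\le k}\psi_t\le p\log\Big(1+\frac{(k+1)BL^2}{p\lambda}\Big). \tag{4}$$
We also use Ville's inequality: a nonnegative supermartingale satisfies $\mathbb P(\sup_kY_k>y)\le\mathbb EY_0/y$.

**Proof of Lemma 1.** Let $P$ be the orthogonal projector onto a $(p-n)$-dimensional subspace of $\ker J(z)$. By Ky Fan's minimum principle,
$$\mathcal X_k\le\operatorname{tr}(P\Gamma_kP)=\sum_{t\le k}\sum_{i\in I_t}\big|P\big(\nabla\varphi(\boldsymbol x_i;w_t)-\nabla\varphi(\boldsymbol x_i;z)\big)\big|^2\le B\beta^2\sum_{t\le k}|w_t-z|^2.\qquad\square$$

For $w,z\in\mathcal C$ and $e=w-z$, define
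$$\begin{aligned}\Delta(w,z)&:=2\xi\langle J(w)e,r(w)\rangle-|J(w)e|^2\\&=\xi\big(|r(w)|^2-|r(w)-J(w)e|^2\big)+(\xi-1)|J(w)e|^2.\end{aligned} \tag{5}$$

**Lemma 2 (One step).** For every $\mathscr F_k$-measurable $z\in\mathcal C$,
$$\mathbb E_k\|w_{k+1}-z\|_{H_k}^2\le\|w_k-z\|^2_{H_{k-1}}-b\,\Delta(w_k,z)+\xi^2\,\mathbb E_k\big[\psi_k|r_{I_k}(w_k)-\zeta_k|^2\big].$$

*Proof.* This is the variable-metric estimate of Hazan et al. (2007) and Cayci (2025). Put $e=w_k-z$ and $g=r_{I_k}(w_k)-\zeta_k$. Since the projection is non-expansive,
$$\|w_{k+1}-z\|^2_{H_k}\le\|e\|^2_{H_{k-1}}+|J_ke|^2-2\xi\langle J_ke,g\rangle+\xi^2\psi_k|g|^2.$$
Take $\mathbb E_k$, noting that each index lies in $I_k$ with probability $b$. $\square$

**Lemma 3 (Maximal inequality).** Let $(X_k)_{k\ge s}$ be nonnegative and adapted, with $\mathbb E_kX_{k+1}\le X_k+\mathbb E_kg_k$. Suppose $g_k\ge0$ and $\sum_{t=s}^kg_t\le K\log(k+2)$ for all $k$, where $K$ is a constant. Then, for $M>0$,
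$$\mathbb P\big(\exists k\ge s:X_k>Mh_k\mid\mathscr F_s\big)\le\frac1M\Big(\frac{X_s}{h_s}+\frac{2K}{\sqrt{h_s}}\Big).$$

*Proof.* We have $\mathbb E_k[X_{k+1}/h_{k+1}]\le X_k/h_k+\mathbb E_kg_k/h_k$. Writing $1/h_k=\int_{k+2}^\infty 2\,dt/(t\log^3t)$ gives
$$\sum_{k\ge s}\frac{g_k}{h_k}\le\int_{s+2}^\infty\frac{2K\,dt}{t\log^2t}=\frac{2K}{\sqrt{h_s}}.$$
Apply optional stopping at the first $k$ with $X_k>Mh_k$. $\square$

Fix $Z>0$. Call step $k$ *balanced* if no index occurs in more than $\frac98bk+Z$ of the batches $I_0,\dots,I_{k-1}$. Let $N_i(k)$ count the occurrences of $i$ in these batches. Since $e^{1/5}-1\le\frac9{40}$, the process $\exp(N_i(k)/5-9bk/40)$ is a supermartingale. Therefore
$$\mathbb P(\text{all steps are balanced})\ge1-ne^{-Z/5}. \tag{6}$$
Set
$$\chi=\frac{2D}{\mu\rho},\qquad T_k=\lambda\chi^2+\tfrac54(bk+Z).$$
The next construction follows the regularity argument of Robinson (1976).

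**Lemma 4 (Feasible Newton directions).** Under Assumptions 1 and 2, every $z\in\mathcal C$ admits a vector $d(z)$ with $z+d(z)\in\mathcal C$ and $J(z)d(z)=-r(z)$. At every balanced step, it satisfies $\|d(z)\|^2_{H_{k-1}}\le T_k|r(z)|^2$.

*Proof.* Write $r=r(z)$ and $J=J(z)$, and let $J^+$ be the pseudoinverse. If $r=0$, take $d=0$. Otherwise put
$$s=\frac{|r|}{|r|+\mu\rho/2},\qquad y=w^\circ-J^+\big(J(w^\circ-z)+r/s\big),\qquad d=s(y-z).$$
By (1), $|J(w^\circ-z)+r|\le\bar\beta D^2/2\le\mu\rho/2$. Also $|r/s-r|=\mu\rho/2$. Hence $|y-w^\circ|\le\rho$, so $y$ and $z+d$ lie in $\mathcal C$. Moreover $Jd=-r$ and $|d|\le sD\le\chi|r|$.

For every $t$,
$$|J_td+r_{I_t}(z)|\le\sqrt B\,\beta D|d|\le\sqrt b\,\bar\beta D\chi|r|\le\sqrt b\,|r|/20.$$
At a balanced step, Minkowski's inequality gives
$$\sum_{t<k}|J_td|^2\le1.05^2\big(\tfrac98bk+Z\big)|r|^2\le\tfrac54(bk+Z)|r|^2.$$
Adding $\lambda|d|^2$ completes the proof. $\square$

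For $\theta>0$, define
$$U_k=\min_{z\in\mathcal C}\big\{\|w_k-z\|^2_{H_{k-1}}+2\theta|r(z)|\big\}.$$
Let $z_k$ be an $\mathscr F_k$-measurable minimizer, and put $a_k=|r(w_k)|$ and $a_k'=|r(z_k)|$.

**Lemma 5 (Envelope estimates).** Let Assumptions 1 and 2 hold, and let $\xi\ge1$. Suppose step $k$ is balanced and $100\bar\beta\theta\le\lambda_{\min}(H_{k-1})$. Then:

(a) $\Delta(w_k,z_k)\ge0.99\,\xi\,(a_k^2-a_k'^2)$.

(b) $a_k^2-a_k'^2\ge0.97\,U_k/T_k$.

(c) If $U_k<\theta^2/T_k$, then $a_k'=0$ and $\Delta(w_k,z_k)\ge0.98(2\xi-1)a_k^2$.

*Proof.* Drop the index $k$, and put $H=H_{k-1}$, $e=w-z$ and $V=\|e\|_H^2$. For $y\in\mathcal C$ and $s\in[0,1]$,
$$|r(z+s(y-z))|\le(1-s)a'+s\,|r(z)+J(z)(y-z)|+O(s^2).$$
Letting $s\downarrow0$ and using the minimality of $z$, we obtain
$$\langle e,y-z\rangle_H\le\theta\big(|r(z)+J(z)(y-z)|-a'\big). \tag{7}$$
Take $y=w$. By (1) and $\theta\bar\beta|e|^2\le V/100$,
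$$0.995\,V\le\theta(a-a'). \tag{8}$$
Put $\tilde a=|r(w)-J(w)e|$. By (1) and (8),
$$\tilde a\le a'+\frac V{200\theta}\le0.99a'+0.01a.$$
Convexity gives $\tilde a^2\le0.99a'^2+0.01a^2$, and (a) follows from (5).

*Case $a'>0$.* Taking $y=z+d(z)$ in (7) gives $\theta a'\le\sqrt{VT}\,a'$. Hence $U\ge V\ge\theta^2/T$. By (8),
$$a^2-a'^2=(a-a')\big((a-a')+2a'\big)\ge0.995^2\,\frac{VU}{\theta^2}\ge0.99\,\frac UT.$$

*Case $a'=0$.* Take $y=w+d$ with $d=d(w)$. By (1), $|J(z)(e+d)|\le\bar\beta(|e|^2/2+|e||d|)$. So (7) gives
$$V+\langle e,d\rangle_H\le\frac V{200}+\frac{\sqrt V\,\|d\|_H}{100}.$$
Thus $0.995\sqrt V\le1.01\sqrt T\,a$. Since $U=V$, this proves (b).

The hypothesis of (c) excludes the first case. Then $\tilde a\le0.01a$, so $|J(w)e|\ge0.99a$, and (5) gives (c). $\square$

## Appendix B. Proofs for Section 4

### Proof of Theorem 1

Keep $\theta$ constant. Call step $k$ *regular* if the hypotheses of Lemma 5(c) hold and
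$$0.98(2\xi-1)-\frac{\xi^2BL^2}{\lambda_{\min}(H_{k-1})}\ge2.8.$$

**Drift at regular steps.** Use $z_k$ as a candidate in the minimum defining $U_{k+1}$. Since $\mathbb E_k|r_{I_k}(w_k)|^2=ba_k^2$, Lemmas 2 and 5 together with (4) give
$$\mathbb E_kU_{k+1}\le U_k-2.8\,ba_k^2,\qquad U_k\le T_ka_k^2/0.97.$$
We have $T_{k+1}^2-T_k^2\le2.5\,bT_{k+1}$ and $2.5/0.97<2.6$. Consequently
$$Y_k:=T_k^2U_k+\frac b5\sum_{t<k}T_{t+1}^2a_t^2$$
satisfies $\mathbb E_kY_{k+1}\le Y_k$ at regular steps. Since $T_{t+1}\ge\frac54b(t+1)$,
$$\sum_t(t+1)^2a_t^2\le\frac{16}{5b^3}\sup_kY_k. \tag{9}$$

**From residuals to excitation.** Non-expansivity of the projection gives $|w_{t+1}-w_t|\le\xi\sqrt{\psi_t/\lambda}\,a_t$. If $\sup_kY_k<\infty$, then $\sum_ta_t<\infty$, so $w_k$ converges to some $w_\infty\in\mathcal C$. Copson's inequality (Hardy et al., 1952, Theorem 331) states that, for nonnegative $a_t$,
$$\sum_{k\ge0}\Big(\sum_{t\ge k}a_t\Big)^2\le4\sum_{t\ge0}(t+1)^2a_t^2.$$
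Lemma 1 with $z=w_\infty$ therefore yields
$$\sup_k\mathcal X_k\le\frac{64B\beta^2\xi^2\sup_t\psi_t}{5\lambda b^3}\,\sup_kY_k. \tag{10}$$

**Part (ii).** Take $\theta=\lambda/(100\bar\beta)$ and $Z=5\log(2n/\delta)$, so that $T_0$ has the value in the theorem. The extra inequality in the definition of regularity holds at all steps, because $0.98(2\xi-1)-\xi\ge2.86$. Choosing $z=w^\circ$ shows that $Y_0\le\lambda D^2T_0^2$.

Let $\nu$ be the first irregular step. By (6) and Ville's inequality, with probability at least $1-\delta$ all steps are balanced and
$$\sup_kY_{k\wedge\nu}\le2\lambda D^2T_0^2/\delta.$$
If $\nu$ were finite on this event, we would have $T_\nu U_\nu\le Y_\nu/T_0\le2\lambda D^2T_0/\delta<\theta^2$, and step $\nu$ would be regular. Hence $\nu=\infty$. Both bounds now follow from (9), (10) and $\psi_t\le1/\xi$.

**Part (i).** Let $\bar a=\max_{\mathcal C}|r|$. Choose $\ell$ so large that, with $\theta=\ell/(100\bar\beta)$,
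$$\frac{\xi^2BL^2}\ell\le0.01b,\qquad\gamma:=\frac{\xi^2\bar a}{2\theta}\le\frac1{20p}.$$
Fix positive integers $s$ and $Z$, and work on the event $\{\lambda_{\min}(H_{s-1})\ge\ell\}\in\mathscr F_s$.

Let $k\ge s$ be balanced. The last term in Lemma 2 is at most $\xi^2a_k^2\,\mathbb E_k\psi_k$. Split $a_k^2=(a_k^2-a_k'^2)+a_k'^2$ and use $a_k'^2\le\bar aU_k/(2\theta)$. Lemma 5(a) and (b) give
$$\mathbb E_kU_{k+1}\le U_k-1.97b\,(a_k^2-a_k'^2)+\gamma U_k\mathbb E_k\psi_k\le U_k\exp\Big(-\frac{1.9b}{T_k}+\gamma\mathbb E_k\psi_k\Big).$$
So the process
$$U_k\exp\Big(\sum_{t=s}^{k-1}\Big(\frac{1.9b}{T_t}-\gamma\mathbb E_t\psi_t\Big)\Big),$$
stopped at the first unbalanced step from $s$ on, is a nonnegative supermartingale. It is therefore almost surely bounded.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{t<k}(\frac12\mathbb E_t\psi_t-\psi_t)$ is also a supermartingale. By (4), almost surely $\sum_{t<k}\mathbb E_t\psi_t\le2p\log k+O(1)$. Also $\sum_{t<k}1.9b/T_t=1.52\log k+O(1)$. Thus, if all steps are balanced, $U_k=O(k^{-1.4})$ and all sufficiently late steps are regular.

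Now start $Y$ at any deterministic time and stop it at the next irregular step. Each of these countably many supermartingales is almost surely bounded. Hence $\sup_kY_k<\infty$ whenever all late steps are regular, and (10) gives $\sup_k\mathcal X_k<\infty$.

By (6), the events considered, taken over all $s$ and $Z$, cover $\{\lambda_{\min}(\Gamma_k)\to\infty\}$ up to a null set. That event is therefore null. Since $\lambda_{\min}(\Gamma_k)$ is nondecreasing, (i) follows. $\square$

### Proof of Theorem 2

As in Polyak (2001), the curvature of the ball dominates that of the model. Let $z$ minimize $|r|$ on $\mathcal C$, and put $g=J(z)^\top r(z)$. Then $|g|\ge\mu a_*>0$, so $z$ lies on the boundary and $g$ is an inward normal there. For $w=z+e\in\mathcal C$, it follows that $\langle g,e\rangle\ge|g||e|^2/(2R)$. By (1),
$$\langle J(w)e,r(z)\rangle\ge\Big(\frac\mu{2R}-\bar\beta\Big)a_*|e|^2\ge\frac{\mu a_*}{4R}|e|^2.$$
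In particular, $|J(w)e|\ge\bar\beta|e|^2$. So (1) gives $|r(w)-r(z)-J(w)e|\le|J(w)e|/2$, and
$$\Delta(w,z)\ge2\xi\langle J(w)e,r(z)\rangle+(\xi-1)|J(w)e|^2\ge\frac{\xi\mu a_*}{2R}|e|^2.$$
Summing Lemma 2 over the steps $t\le k$ yields
$$\frac{b\xi\mu a_*}{2R}\,\mathbb E\sum_{t\le k}|w_t-z|^2\le4\lambda R^2+\xi^2G^2\,\mathbb E\sum_{t\le k}\psi_t.$$
Lemma 1 and (4) give the stated bound. By Fatou's lemma, $\liminf_k k^{-q}\mathcal X_k=0$ almost surely for every $q>0$. $\square$

## Appendix C. Proofs for Section 5

### Proof of Theorem 3

Fix $c,Z>0$ and $k_0$. Let $\nu$ be the first step $k\ge k_0$ that is unbalanced or has $\lambda_{\min}(H_{k-1})<c\sqrt k\,h_k$. By (6) and a countable union over $c$, $Z$ and $k_0$, it suffices to prove $\mathbb P(\nu=\infty)=0$. We may assume $k_0$ is large, since increasing it only enlarges this event. Below, $C$ does not depend on $k$ or $s$.

**Finding an interpolant.** Define $U_k$ with $\theta=\theta_k:=\sqrt{2kh_k}$. We have
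$$\frac{\theta_{k+1}}{\theta_k}=1+\frac{1/2+o(1)}k,\qquad\frac{0.96b}{T_k}=\frac{0.768+o(1)}k.$$
So, for large $k_0$ and all $k\ge k_0$,
$$100\bar\beta\theta_k\le c\sqrt k\,h_k,\qquad\frac{\theta_k^2}{T_k}>h_k\ge1,\qquad\frac{\theta_{k+1}}{\theta_k}\le2,\qquad\frac{\theta_{k+1}}{\theta_k}\Big(1-\frac{0.96b}{T_k}\Big)\le1.$$
Using $z_k$ as a candidate,
$$U_{k+1}\le\frac{\theta_{k+1}}{\theta_k}\big(\|w_{k+1}-z_k\|_{H_k}^2+2\theta_ka_k'\big).$$
For $k_0\le k<\nu$, Lemma 2 and Lemma 5(a) and (b) then give $\mathbb E_kU_{k+1}\le U_k+2\xi^2G^2\,\mathbb E_k\psi_k$. By (4), $\mathbb EU_{s\wedge\nu}\le C\sqrt{h_s}$ for $s\ge k_0$.

Let $F_s=\{\nu>s,\ U_s\le h_s^{3/4}\}\in\mathscr F_s$. Markov's inequality gives
$$\mathbb P\big(\{\nu=\infty\}\setminus F_s\big)\le Ch_s^{-1/4}.$$
On $F_s$, Lemma 5(c) shows that $z_s$ is an interpolant.

**Staying near it.** On $F_s$, put $V_k=\|w_k-z_s\|^2_{H_{k-1}}$ for $k\ge s$, so that $V_s\le h_s^{3/4}$. As long as $k<\nu$ and $V_k\le h_k$,
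$$|w_k-z_s|^2\le\frac1{c\sqrt k}. \tag{11}$$
At such steps, (1) and (5) give $-\Delta(w_k,z_s)\le\xi\bar\beta^2|w_k-z_s|^4/4\le C/k$. Lemma 2 then yields
$$\mathbb E_kV_{k+1}\le V_k+C/k+\xi^2G^2\,\mathbb E_k\psi_k.$$
Stop $V$ at $\nu$ or when it first exceeds $h_k$. By Lemma 3, the conditional probability of such an excess is at most $Ch_s^{-1/4}$.

**Conclusion.** On $\{\nu=\infty\}\cap F_s$ an excess must occur. Otherwise (11) holds for all $k\ge s$, and Lemma 1 gives $\lambda_{\min}(H_k)=O(\sqrt k)$, contradicting $\nu=\infty$. Hence $\mathbb P(\nu=\infty)\le Ch_s^{-1/4}$. Let $s\to\infty$. $\square$

### Proof of Theorem 4

We analyze (2) without projection and show that its iterates stay in $\mathcal C$. The positive constants $c,C$ may change between lines and never depend on $k$ or $\varepsilon$. We take $\varepsilon\le1$ sufficiently small.

**Exact recursions.** Let $\mathcal A(v)\in\mathbb R^{n\times N}$ have rows $\varepsilon v^\top A_i$, and let $Q(v)=\frac12\mathcal A(v)v$. Then $r=u+Q(v)$ and $J=[\,I\ \ \mathcal A(v)\,]$. Define
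$$\tau_k=\lambda+k+1,\qquad\varrho_k=\frac{\tau_{k-1}}{\tau_k}\in[\tfrac12,1),\qquad\bar v_k=\frac1{\tau_k}\sum_{t\le k}v_t,\qquad e_k=v_k-\bar v_{k-1},$$
with $\bar v_{-1}=0$. Thus $\bar v_k=\bar v_{k-1}+e_k/\tau_k$ and $v_k-\bar v_k=\varrho_ke_k$.

Regard $\bar v_k$ as the mean of the points $0,v_0,\dots,v_k$ with weights $\lambda,1,\dots,1$. The mean–variance decomposition and its one-point update give
$$\|(u,v)\|^2_{H_k}=\tau_k|u+\mathcal A(\bar v_k)v|^2+\|v\|^2_{S_k},\qquad S_k=\lambda I+\sum_{t\le k}\varrho_t\,\mathcal A(e_t)^\top\mathcal A(e_t). \tag{12}$$
By Condition 2,
$$s_kI\preceq S_k\preceq\kappa s_kI,\qquad\text{where }s_k:=\lambda+\varepsilon^2\sum_{t\le k}\varrho_t|e_t|^2.$$

Write $r_k=r(w_k)$ and $Q_k=Q(e_k)$. The increment $(\dot u,\dot v)=w_{k+1}-w_k$ minimizes
$$\tfrac12\|(\dot u,\dot v)\|^2_{H_k}-\xi\langle\zeta_k-r_k,\ \dot u+\mathcal A(v_k)\dot v\rangle.$$
By (12), this problem separates in the variables $\dot u+\mathcal A(\bar v_k)\dot v$ and $\dot v$. Solving it gives
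$$\dot u+\mathcal A(\bar v_k)\dot v=\frac{\xi(\zeta_k-r_k)}{\tau_k},\qquad e_{k+1}=\varrho_k\Big(e_k+\xi S_k^{-1}\mathcal A(e_k)^\top(\zeta_k-r_k)\Big). \tag{13}$$

Let $f_k=r_k-Q_k$. This is the value at $w_k$ of the linearization of $r$ at $v=\bar v_{k-1}$. The linearization at $\bar v_k$ takes the value $r_k-\varrho_k^2Q_k$ at $w_k$, and the first identity in (13) gives its increment. Since $1-\varrho_k^2=2/\tau_k-1/\tau_k^2$,
$$f_{k+1}=\Big(1-\frac\xi{\tau_k}\Big)f_k+\frac1{\tau_k}\Big[\xi\zeta_k+\Big(2-\xi-\frac1{\tau_k}\Big)Q_k\Big]. \tag{14}$$

**Localization.** Let $\nu$ be the first $k$ with $\varepsilon|e_k|^2>1$. For $k<\nu$ we have $|Q_k|\le C$, $s_k-s_{k-1}\le1$ and $s_k\le\tau_k$. Since $f_0=u_0$ and $\xi\le\tau_k$, induction in (14) gives $|f_k|,|r_k|\le C$. Put
$$g_k=\frac{\varepsilon^2|e_k|^2}{s_k}+\frac1{\tau_k}.$$
Then $g_k\le2\log(s_k/s_{k-1})+\log(\tau_k/\tau_{k-1})$, so $\sum_{t\le k}g_t\le3\log(k+2)$ for $k<\nu$. Note that $S_k$ is $\mathscr F_k$-measurable. The next two estimates are for $k<\nu$.

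**Energy estimate.** Use (13), $\varrho_k\le1$ and $\mathcal A(e_k)e_k=2Q_k$ to get
$$\mathbb E_k\|e_{k+1}\|^2_{S_k}\le\|e_k\|^2_{S_{k-1}}+4|Q_k|^2-4\xi\langle Q_k,f_k+Q_k\rangle+Cg_k.$$
From (14),
$$\mathbb E_k\,\tau_k|f_{k+1}|^2\le\tau_{k-1}|f_k|^2-(2\xi-1)|f_k|^2+2(2-\xi)\langle f_k,Q_k\rangle+Cg_k.$$
Let $W_k=\|e_k\|^2_{S_{k-1}}+2\tau_{k-1}|f_k|^2$. In its drift, the quadratic terms add up to exactly $-2|f_k|^2-4(\xi-1)|f_k+Q_k|^2$. As $\xi\ge1$,
$$\mathbb E_kW_{k+1}\le W_k-2|f_k|^2+Cg_k. \tag{15}$$

**Instability estimate.** Suppose $e_k\ne0$, and put
$$\hat e=\frac{e_k}{|e_k|},\qquad\omega_k=\frac\varepsilon{s_k}\le\varepsilon,\qquad M=\xi S_k^{-1}\mathcal A(\hat e)^\top,\qquad y=M(\zeta_k-r_k).$$
Then $e_{k+1}=\varrho_k|e_k|(\hat e+y)$ and $|y|\le C\omega_k\le\frac12$. Since $e_0=v_0\ne0$, it follows that $e_k\ne0$ for all $k\le\nu$. Taylor's theorem gives
$$\log|\hat e+y|^2\ge2\langle\hat e,y\rangle+|y|^2-2\langle\hat e,y\rangle^2-C|y|^3.$$
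The noise has mean zero and covariance $I$, so
$$\mathbb E_k\log|\hat e+y|^2\ge\operatorname{tr}(MM^\top)-2\lambda_{\max}(MM^\top)-C\omega_k|r_k|-C\omega_k^3.$$
By Condition 2, the $N$ eigenvalues of $MM^\top$ lie in $[\kappa^{-2}\xi^2\omega_k^2,\ \kappa\xi^2\omega_k^2]$. Hence
$$\operatorname{tr}(MM^\top)-2\lambda_{\max}(MM^\top)\ge3c_0\omega_k^2,\qquad c_0:=\frac{\xi^2(N-1-\kappa^3)}{3\kappa^2}>0.$$
We have $\omega_k|Q_k|\le Cg_k$, so $C\omega_k|r_k|\le c_0\omega_k^2+C|f_k|^2+Cg_k$. Also $C\omega_k^3\le c_0\omega_k^2$ and $2\log\varrho_k\ge-4/\tau_k$. For a constant $K\ge2$, we conclude that
$$\mathbb E_k\log|e_{k+1}|^2\ge\log|e_k|^2+c_0\omega_k^2-2K|f_k|^2-Cg_k. \tag{16}$$

**Combining the estimates.** For $k\le\nu$, define
$$X_k=KW_k-\log|e_k|^2+c_0\sum_{t<k}\omega_t^2.$$
Since $\log|e_k|^2\le|e_k|^2\le W_k$, we have $X_k\ge W_k+c_0\sum_{t<k}\omega_t^2\ge0$. Also $X_0\le C$. By (15) and (16), $\mathbb E_kX_{k+1}\le X_k+Cg_k$ for $k<\nu$. Lemma 3, applied to $X_{k\wedge\nu}$, shows that with probability at least $1-\delta$,
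$$s_{k-1}|e_k|^2+\sum_{t<k}\frac{\varepsilon^2}{s_t^2}\le Ch_k\qquad\text{for all }k\le\nu. \tag{17}$$
We work on this event from now on. Since $s_t$ is nondecreasing, (17) gives
$$s_{k-1}\ge c\,\varepsilon\sqrt{k/h_k}\qquad(1\le k\le\nu). \tag{18}$$

**Removing the localization.** As $s_{k-1}\ge1$, (17) and (18) imply
$$|e_k|^2\le Ch_k\,s_{k-1}^{-1/5}\le C\varepsilon^{-1/5}h_k^{11/10}k^{-1/10}\qquad(1\le k\le\nu).$$
Thus $\varepsilon|e_k|^2\le C\varepsilon^{4/5}<1$ for all $k\le\nu$, which forces $\nu=\infty$.

The same bound, inserted in $\bar v_k=\sum_{t\le k}e_t/\tau_t$, gives $|\bar v_k|,|v_k|\le C\varepsilon^{-1/10}$. Then $|u_k|\le|r_k|+|Q(v_k)|\le C$. For small $\varepsilon$, all iterates lie in $\mathcal C$, so the projected and unprojected paths coincide. Moreover $\|\mathcal A(\bar v_k)\|\le1$.

**The spectrum.** By (17), $s_k-s_{k-1}\le C\varepsilon^2h_k/s_{k-1}$. Since $s_k\le2s_{k-1}$, summation gives
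$$s_k^2\le\lambda^2+C\varepsilon^2(k+1)h_k. \tag{19}$$
We have $|u|^2+|v|^2\le2|u+\mathcal A(\bar v_k)v|^2+3|v|^2$ and $s_k\le\tau_k$. So (12) implies $\lambda_{\min}(H_k)\ge s_k/3$. Restricting (12) to the $N$-dimensional subspace $u=-\mathcal A(\bar v_k)v$ gives $\lambda_{n+1}(H_k)\le\kappa s_k$. The theorem follows from (18) and (19). $\square$

### Proof of Proposition 1

Let $g$ be standard Gaussian in $\mathbb R^N$. By Carathéodory's theorem, $\mathbb E\,g^{\otimes4}=\sum_i\gamma_i^2\boldsymbol x_i^{\otimes4}$ for finitely many distinct unit vectors $\boldsymbol x_i$ and reals $\gamma_i$. Complete each vector to an orthonormal basis, keeping all vectors distinct, and give the added vectors $\gamma_i=0$. This yields $n=(m-1)N$ inputs, grouped into $m-1$ bases.

With $A_i=\gamma_i\boldsymbol x_i\boldsymbol x_i^\top$,
$$\sum_iA_ivv^\top A_i=\mathbb E\big[\langle g,v\rangle^2gg^\top\big]=|v|^2I+2vv^\top.$$
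So Condition 2 holds with $\kappa=3$, since $N\ge29$.

Choose $W_1^\circ,\dots,W_m^\circ\in\mathbb R^N$ such that the numbers $t_{ij}=\langle W_j^\circ,\boldsymbol x_i\rangle$ are pairwise more than $3\varepsilon^{-1/4}$ apart. A large multiple of a generic choice works. There is then a smooth, compactly supported $\sigma$ such that, for $|t|\le\varepsilon^{-1/4}$,
$$\frac{\sigma(t_{ij}+t)}{\sqrt m}=\begin{cases}t&\text{if }j<m\text{ and }\boldsymbol x_i\text{ belongs to basis }j,\\ \varepsilon\gamma_it^2/2&\text{if }j=m,\\ 0&\text{otherwise.}\end{cases}$$
Set $v=W_m-W_m^\circ$, and set $u_i=\langle W_j-W_j^\circ,\boldsymbol x_i\rangle$ when $\boldsymbol x_i$ belongs to basis $j$. The map $W\mapsto(u,v)$ is an isometry. On $\mathcal C$, the network output at $\boldsymbol x_i$ equals $u_i+\frac\varepsilon2v^\top A_iv$. $\square$
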